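# Local Uncertainty in Conditional Temporal Networks: A Separation Theorem for Dynamic Consistency and Reaction-Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking the Dynamic-Consistency (DC) of Conditional Simple Temporal Networks (CSTNs) is PSPACE-complete, and the known algorithms are exponential in the number of observations. We study networks whose uncertainty is *local*: each time-point triggers an independent source of uncertainty, and each bound is a sum of terms depending only on the outcomes at its two endpoints. A source may have infinitely many outcomes and may be revealed gradually, late, or only in part. We prove a separation theorem for these networks. After one cubic-time computation on the weights, controllability splits into independent tests, each concerning *two outcomes of a single source*. Hence the reaction-times of different sources never interact.

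Firstly, this gives cubic-time checking of $\pi$-DC, $\varepsilon$-DC and DC for CSTNs with unlabelled time-points in which every letter of a label is observed at an endpoint of its constraint. It also gives the exact critical reaction-time of every observation. Secondly, it gives a cubic-time algorithm for partially observable networks with uncertain durations, even when the events triggered by one time-point are correlated through arbitrary difference constraints. For these networks, the cheapest sufficient set of observations can be approximated within a logarithmic factor, which is optimal up to a constant unless P = NP. Finally, when each source is an arbitrary polytope, controllability is coNP-complete, and it is polynomial if each source reports its events in a fixed order.

## 1. Introduction

A *Simple Temporal Network* (STN) consists of time-points and of bounds on their differences (Dechter et al., 1991). Two extensions account for uncertainty. In an *STN with Uncertainty* (STNU), nature chooses the durations of some *contingent links* (Vidal and Fargier, 1999). In a *Conditional STN* (CSTN), some time-points reveal propositional letters, and these decide which constraints apply (Tsamardinos et al., 2003; Hunsberger et al., 2012). In both models the planner must satisfy the constraints while using only what it has already observed.

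The two models have very different complexities. STNUs can be checked in cubic time (Morris, 2014), whereas CSTNs are PSPACE-complete (Cairo and Rizzi, 2016). Comin and Rizzi (2015) introduced $\varepsilon$-DC, in which the planner needs a *reaction-time* $\varepsilon>0$, and gave a pseudo singly-exponential algorithm. Cairo, Comin and Rizzi (2016) showed that instantaneous reaction requires an inner ordering of simultaneous observations. They named the resulting notion $\pi$-DC and obtained a bound of the same kind.

These algorithms expand the network over all scenarios, and they use one reaction-time for all observations. This leaves two questions. Which conditional networks can be checked without enumerating scenarios? And how quickly must the planner react to each individual observation? We answer both for networks whose uncertainty is local.

### 1.1 Contribution

1. We introduce *Local Temporal Networks* (LTNs), with a semantics that covers instantaneous, delayed and partial observation. Our main result (Theorem 2) reduces their controllability to polynomially many tests, each on pairs of outcomes of one source. The tests are computed without knowing what the planner can observe, or when.
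2. Call a CSTN *local* if its time-points are unlabelled and every letter in the label of a constraint is observed at an endpoint of that constraint. For local CSTNs we check $\pi$-DC, $\varepsilon$-DC and DC in $O(|V|^3+|A|)$ operations, for any number of letters. The admissible vectors of reaction-times form a box with integer or infinite bounds, and strategies have quadratic size (Theorem 3).
3. We check partially observable STNUs with $N$ events in $O(N^3)$ operations. Every event may have its own reaction-time, and the events triggered by one time-point may be correlated through any STN (Theorem 4).
4. We determine what has to be observed in these networks. If contingent links are independent and start at controllable time-points, there is a unique maximal vector of delays, computable in cubic time. In general, the approximation threshold for a cheapest observation set is $\Theta(\log N)$ (Theorem 5).
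5. If the events triggered by one time-point range over an arbitrary polytope, controllability is coNP-complete. It is polynomial if these events are reported in a fixed order (Theorem 6).

Locality is a real restriction. Example 2 shows that a single non-local constraint can make reaction-times interact.

### 1.2 Motivations and Related Works

The general algorithms for CSTNs propagate labelled constraints (Hunsberger et al., 2015) or solve a mean-payoff game of exponential size (Comin and Rizzi, 2015; Cairo, Comin and Rizzi, 2016). The recent strongly polynomial algorithms for such games (see Comin, 2026) remove the dependence on the weights, but not the size of the game. Hunsberger and Posenato (2018) encode contingent links as observations, so STNUs give a tractable family of CSTNs. We know of no earlier polynomial algorithm for local CSTNs.

Partially observable STNUs (POSTNUs) were introduced by Moffitt (2007). Moffitt and Pollack (2007) considered more general constraints among contingent events, and Bhargava, Muise and Williams (2018) treated uncertain observation delays. The closest work to ours is that of Bit-Monnot and Morris (2023), who proved that POSTNUs can be checked in polynomial time, using generalized reduction rules. Polynomial solvability of POSTNUs is therefore their result. To our knowledge, the cubic bound, the extension to arbitrary sources and the separation theorem are new. The choice of observations and of delays was approached through search by Bit-Monnot et al. (2016) and by Bhargava, Muise, Vaquero and Williams (2018).

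Our proof builds on several known ideas. Eliminating time-points is the directional path-consistency of Dechter et al. (1991). Removing negative arcs in a suitable order underlies the algorithm of Morris (2014), and Zhang (2021) gave a bucket elimination algorithm for STNUs. Late execution strategies for STNUs appear in Cairo, Hunsberger and Rizzi (2018). Our operator $f^d$ is a semantic counterpart of the label-removal rules of this literature. Lemma 1(a) adapts an argument of Comin and Rizzi (2015), whose hyperarc formulation also suggests taking pointwise minima of strategies. We record the inner ordering of $\pi$-DC by means of superdense time (Maler et al., 1992).

## 2. Background

### 2.1 Conditional Simple Temporal Networks

We consider CSTNs whose time-points carry no labels.

**Definition 1 (CSTN).** A CSTN $\Gamma$ has a finite set $V$ of time-points, a finite set $P$ of letters, and a distinct *observation time-point* $\mathcal O_p\in V$ for each $p\in P$. It also has a finite set $A$ of constraints $(y-x\le w,\ \ell)$, where $w\in\mathbf Z$ and the *label* $\ell$ is a satisfiable conjunction of literals. We say that $\Gamma$ is *local* if $\mathcal O_p\in\{x,y\}$ whenever $p$ occurs in the label of a constraint on $y-x$.

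A *scenario* is a map $s:P\to\{0,1\}$. A strategy assigns a time $T_v(s)\in\mathbf R$ to every time-point $v$ in every scenario $s$. It is *viable* if in each scenario it satisfies the constraints whose labels are true.

### 2.2 Reaction-Times

**Definition 2 ($\varepsilon$-DC; Comin and Rizzi, 2015).** For $\varepsilon>0$, $\Gamma$ is $\varepsilon$-DC if some viable strategy satisfies, for all $s,s',v$,
$$T_v(s)\ \ge\ \min\Big(\{T_v(s')\}\cup\{T_{\mathcal O_p}(s)+\varepsilon \mid s(p)\ne s'(p)\}\Big).$$

Classical DC lets the planner use any observation made strictly earlier. We need only the following characterization of it.

**Theorem 1 (Comin and Rizzi, 2015).** *$\Gamma$ is DC if and only if it is $\varepsilon$-DC for some $\varepsilon>0$.*

**Definition 3 ($\pi$-DC; Cairo, Comin and Rizzi, 2016).** An *ordered* strategy also gives the observation time-points, in each scenario, distinct positions $1,\dots,|P|$ along which time is nondecreasing. All other time-points have position $|P|+1$. The *history* of $v$ in $s$ consists of the letters $p$ such that $T_{\mathcal O_p}(s)\le T_v(s)$ and $\mathcal O_p$ has a smaller position than $v$. The strategy is *$\pi$-dynamic* if $v$ has the same time and position in every scenario that agrees with $s$ on this history. We say that $\Gamma$ is $\pi$-DC if it has a viable $\pi$-dynamic strategy.

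## 3. Local Temporal Networks

Intuitively, executing a time-point starts a process governed by nature. We only need to know how long the planner must wait before it can tell two outcomes of the process apart.

**Definition 4 (Source, Port).** A *source* is a nonempty set $\Omega$ of *outcomes* with a symmetric function $\delta:\Omega\times\Omega\to[0,\infty]$ such that
$$\delta(a,a)=\infty,\qquad \delta(a,c)\ge\min\{\delta(a,b),\delta(b,c)\}.$$
A *port* is a function $f:\Omega\to[0,\infty]$ that takes the value $0$.

At elapsed time $t\geq 0$, the planner cannot distinguish $a$ from $b$ exactly when $\delta(a,b)>t$. The two axioms make this an equivalence relation. An ordinary time-point has a single outcome.

**Definition 5 (LTN).** An LTN $\mathcal N$ has a finite nonempty set $V$ of time-points. Each $x\in V$ has a source $(\Omega_x,\delta_x)$ and a finite nonempty set $F_x$ of named ports. There is a finite set $A$ of *arcs* $(x,f,w,g,y)$, with $f\in F_x$, $g\in F_y$ and *weight* $w\in\mathbf R$. In the scenario $s\in\prod_x\Omega_x$, this arc requires
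$$T_y-T_x\ \le\ w+f(s_x)+g(s_y).$$
An arc with $x=y$ is a *loop*. It is *valid* if $w+f(a)+g(a)\ge0$ for all $a\in\Omega_x$. We put $n=|V|$ and $q=\sum_x|F_x|$.

To order simultaneous executions, we use *stamps* $(t,k)\in\mathbf R\times\mathbf N$. They are compared lexicographically, and $\infty$ is an extra largest element. For $d\in[0,\infty]$ define
$$(t,k)\oplus d=\begin{cases}(t,k+1)&\text{if }d=0,\\ (t+d,0)&\text{if }0<d<\infty,\\ \infty&\text{if }d=\infty.\end{cases}$$
This operation is nondecreasing in both arguments, and $(t,k)\oplus d>(t,k)$.

**Definition 6 (Controllability).** A *strategy* assigns a finite stamp $S_v(s)$, with time component $T_v(s)$, to each time-point in each scenario. It is *viable* if it satisfies all arcs in all scenarios. Let
$$D(s,s')=\min_{x\in V}\ S_x(s)\oplus\delta_x(s_x,s'_x).$$
The strategy is *dynamic* if $S_v(s)<D(s,s')$ implies $S_v(s')=S_v(s)$, for all $s,s',v$. An LTN is *controllable* if it has a viable dynamic strategy.

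**Lemma 1.**

*(a) A strategy is dynamic if $S_v(s)<D(s,s')$ implies $S_v(s')\le S_v(s)$, for all $s,s',v$.*

*(b) For a dynamic strategy, $D(s,s')=D(s',s)$.*

*(c) For a dynamic strategy, if $s'$ differs from $s$ only on $X\subseteq V$, and $S_v(s)\le S_x(s)$ for all $x\in X$, then $S_v(s')=S_v(s)$. In particular, $S_x$ does not depend on $s_x$.*

*Proof.* (a) Fix $s,s'$, and call $v$ *early* if $S_v(s')<S_v(s)$ and $S_v(s')<D(s,s')$. It suffices to show that no time-point is early. Otherwise, choose an early $v$ minimizing $S_v(s')$. The hypothesis for the pair $(s',s)$ gives $D(s',s)\le S_v(s')$. So some $x$ satisfies $S_x(s')\oplus\delta_x(s_x,s'_x)\le S_v(s')$. Then $S_x(s')<S_v(s')$, so $x$ is not early, and therefore $S_x(s)\le S_x(s')$. Monotonicity gives $D(s,s')\le S_v(s')$, a contradiction.

(b) If $D(s,s')$ is finite and attained at $x$, then $S_x(s)<D(s,s')$. Thus $S_x(s')=S_x(s)$, and $D(s',s)\le D(s,s')$. The same inequality is trivial if $D(s,s')=\infty$. Now exchange $s$ and $s'$.

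(c) The assumptions give $S_v(s)<D(s,s')$. ∎

Let $\Gamma$ be a local CSTN, and choose reaction-times $\varepsilon_p\in[0,\infty]$. Give $\mathcal O_p$ the outcomes $\{0,1\}$, with $\delta(0,1)=\varepsilon_p$. Its ports are the zero function, $[p]$ and $[\neg p]$, where $[l]$ equals $0$ if the literal $l$ is true and $\infty$ otherwise. All other time-points are ordinary. By locality, every constraint is an arc. We call $(\varepsilon_p)_p$ *admissible* if this LTN is controllable.

**Proposition 1.** *The zero vector is admissible if and only if $\Gamma$ is $\pi$-DC. For $\varepsilon>0$, the vector $(\varepsilon,\dots,\varepsilon)$ is admissible if and only if $\Gamma$ is $\varepsilon$-DC.*

*Proof.* If $\varepsilon>0$, the second components of stamps can all be set to $0$. Definition 2 is then the condition in Lemma 1(a).

Now let all reaction-times be $0$. Then $S_v(s)<D(s,s')$ means that $S_v(s)\le S_{\mathcal O_p}(s)$ for every $p$ with $s(p)\ne s'(p)$. Given a $\pi$-dynamic strategy, use the pairs (time, position) as stamps. If $S_v(s)<D(s,s')$, then no such $p$ is in the history of $v$, so $v$ keeps its stamp in $s'$.

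Conversely, given a dynamic strategy, order the observation time-points by stamp, breaking ties by a fixed order. If $s'$ agrees with $s$ on the history of $v$, then $S_v(s)<D(s,s')$. By Lemma 1(b), the time-points with stamp at most $S_v(s)$ are the same in both scenarios, with the same stamps. So $v$ keeps its time and its position. ∎

## 4. The Separation Theorem

### 4.1 The Algorithm and the Two-Outcome Tests

**Definition 7 (Test).** For ports $f,g$ of $x$ and reals $d,w$, we say that $x$ *passes the test* $(f,g,d,w)$ if, for all $a,b\in\Omega_x$,
$$w+f(a)+g(b)<0\quad\Longrightarrow\quad\delta_x(a,b)\le d+f(a).$$

Intuitively, some time-point is due within $d+f(a)$ after $x$ under outcome $a$, and that would be too early under outcome $b$. The planner must distinguish the two outcomes by then. Decreasing $d$ or $w$ makes a test harder to pass.

Algorithm 1 produces the tests. Let $w_0(f,z)$ be the least weight of an arc of $A$ leaving the port $f$ and entering $z$. Let $w_0(z,g)$ be the least weight of an arc of $A$ leaving $z$ and entering the port $g$. Empty minima are $\infty$.

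> **Algorithm 1: Separate$(\mathcal N)$**
>
> 1. For $x\ne y$, let $w(x,y)$ be the least weight of an arc from $x$ to $y$. Set $U\leftarrow V$.
> 2. While $U\neq\emptyset$:
>    - choose $z\in U$ with $w(x,z)\ge0$ for all $x\in U\setminus\{z\}$, and **reject** if there is none;
>    - remove $z$ from $U$;
>    - for all distinct $x,y\in U$, set $w(x,y)\leftarrow\min\{w(x,y),\,w(x,z)+w(z,y)\}$.
> 3. Write $y\prec x$ if $y$ was removed before $x$. For each $x$, all $f,g\in F_x$ and each $z\prec x$, compute
> $$\lambda(f,z)=\min\Big\{w_0(f,z),\ \min_{y\prec z}\big(\lambda(f,y)+w(y,z)\big)\Big\},$$
> $$\kappa(z,g)=\min\Big\{w_0(z,g),\ \min_{y\prec z}\big(w(z,y)+\kappa(y,g)\big)\Big\},$$
> $$\mu(z,g)=\min\Big\{\kappa(z,g),\ \min_{z\prec y\prec x}\big(w(z,y)+\mu(y,g)\big)\Big\}.$$

The algorithm reads only the weights and the names of time-points and ports. It performs $O(qn^2+|A|)$ additions and comparisons. Each removal at most doubles the largest finite absolute weight. So integer inputs bounded by $W$ produce numbers of $O(n+\log W)$ bits.

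Our main result is the following.

**Theorem 2 (Separation).** *Let $\mathcal N$ be an LTN whose loops are valid. If Algorithm 1 rejects, then $\mathcal N$ is not controllable. Otherwise, $\mathcal N$ is controllable if and only if every $x\in V$ passes the tests*
$$\big(f,\ g,\ \lambda(f,z),\ \lambda(f,z)+\mu(z,g)\big)$$
*for all $f,g\in F_x$ and $z\prec x$ for which these numbers are finite. Moreover, $\lambda(f,z)\ge0$ always holds.*

### 4.2 Eliminating a Time-Point

Call $z$ *free* if every non-loop arc entering $z$ has nonnegative weight. The first lemma uses the fact that, in any set of time-points, one must be executed before the outcomes of the others are known.

**Lemma 2.** *An LTN with no free time-point is not controllable.*

*Proof.* There is a cycle of non-loop arcs of negative weight. Suppose that $S$ is viable and dynamic, and fix a scenario $s$. Let $x$ have the least stamp on the cycle, and let $(x,f,w,g,y)$ be the next arc. Obtain $s'$ from $s$ by replacing $s_x$ and $s_y$ with zeros of $f$ and $g$.

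We have $S_x(s)<D(s,s')$, so $S_x(s')=S_x(s)$. Viability in $s'$ gives $T_y(s')<T_x(s')$. Hence $S_y(s')<D(s,s')=D(s',s)$, and so $S_y(s)=S_y(s')<S_x(s)$. This contradicts the choice of $x$. ∎

**Remark 1.** The inner ordering of $\pi$-DC matters here. Consider the constraints $(X-\mathcal O_p\le-1,\ p)$ and $(\mathcal O_p-X\le-1,\ \neg p)$. No time-point is free. Yet Definition 2 with $\varepsilon=0$ accepts the strategy $T_X=0$, $T_{\mathcal O_p}=2s(p)-1$.

A deadline must be met as long as the planner cannot exclude the outcome that imposes it. Accordingly, for a port $f$ and a real $d$, define
$$f^d(a)=\inf\{f(b)\mid b\in\Omega,\ \delta(a,b)>d+f(b)\}.$$

**Lemma 3.** *Let $f,g$ be ports of $x$, and let $c,d,w$ be reals.*

*(a) $0\le f^d\le f$. In particular, $f^d$ is a port.*

*(b) $(f^d)^c=f^{\min(c,d)}$.*

*(c) If $d+f^d(a)<\delta(a,a')$, then $f^d(a')\le f^d(a)$.*

*(d) The loop $(x,f^d,w,g,x)$ is valid if and only if $x$ passes the test $(f,g,d,w)$.*

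*Proof.* For (a), take $b=a$ whenever $f(a)$ is finite. Item (d) is a restatement of the definitions.

For (b), put $m=\min(c,d)$, and suppose that $\delta(a,b)>m+f(b)$. If $m=c$, then $\delta(a,b)>c+f^d(b)$, so $(f^d)^c(a)\le f^d(b)\le f(b)$. If $m=d$, then $(f^d)^c(a)\le f^d(a)\le f(b)$. Hence $(f^d)^c\le f^m$.

Conversely, suppose that $\delta(a,a')>c+f^d(a')$. There are outcomes $b$, with $f(b)$ arbitrarily close to $f^d(a')$, such that $\delta(a',b)>d+f(b)$ and $\delta(a,a')>c+f(b)$. They satisfy $\delta(a,b)>m+f(b)$. Thus $f^m(a)\le f^d(a')$, which proves $f^m\le(f^d)^c$.

For (c), item (b) gives $f^d(a')=(f^d)^d(a')\le f^d(a)$. ∎

**Definition 8 (Elimination).** For non-loop arcs $e=(x,f,w,g,z)$ and $e'=(z,f',w',g',y)$, put
$$ee'=(x,\ f^w,\ w+w',\ g',\ y).$$
The LTN $\mathcal N\setminus z$ is obtained by adding all these arcs, with the new ports $f^w$, and then deleting $z$ and its incident arcs. The added arcs may be loops.

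The next lemma is the core of the proof. In one direction we make a strategy forget the outcome of $z$, by taking a pointwise minimum. In the other direction we execute $z$ at its first deadline.

**Lemma 4.** *Let $n\ge2$, and let $z$ be free. Then $\mathcal N$ is controllable if and only if the loops at $z$ are valid and $\mathcal N\setminus z$ is controllable.*

*Proof.* ($\Rightarrow$) Let $S$ be viable and dynamic. The loops are clearly valid. Choose a finite set $C\subseteq\Omega_z$ containing a zero of every port of $z$. For each scenario $s$ of $\mathcal N\setminus z$ and each $v\in V$, including $z$, define
$$S'_v(s)=\min_{c\in C}S_v(s,c).$$
Regard $S'$ as a strategy on $V$ in which $z$ has a single outcome, and let $D'$ be the associated function of Definition 6.

We first check that $S'$ is dynamic. Suppose that $S'_v(s)<D'(s,s')$, and let $c$ attain $S'_v(s)$. By monotonicity, $D'(s,s')\le D((s,c),(s',c))$. Hence
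$$S'_v(s')\le S_v(s',c)=S_v(s,c)=S'_v(s),$$
and Lemma 1(a) applies. Since $z$ contributes nothing to $D'$, the restriction of $S'$ to $V\setminus\{z\}$ is dynamic as well.

An arc from $x$ to $y$ that avoids $z$ is still satisfied: apply it in the scenario $(s,c)$ that attains $S'_x(s)$. It remains to check the arcs $ee'$ of Definition 8.

By Lemma 1(c), $T_z(s,c)=T'_z(s)$ for every $c$. Applying $e'$ with $c$ a zero of $f'$ gives
$$T'_y(s)\le T'_z(s)+w'+g'(s_y).\tag{1}$$
Next we claim that, in every scenario,
$$T'_z(s)\le T'_x(s)+w+f(s_x).\tag{2}$$
If $T'_z(s)\le T'_x(s)$, this follows from $w\ge0$. Otherwise $T_x(s,c)<T_z(s,c)$ for some $c$. By Lemma 1(c), $T_x(s,c)$ is then the same for all $c$. Applying $e$ with $c$ a zero of $g$ proves (2).

Now let $b$ satisfy $\delta_x(s_x,b)>w+f(b)$, and let $s'$ be $s$ with $s_x$ replaced by $b$. Inequality (2) in $s'$ gives $S'_z(s')<D'(s',s)$. So $T'_z$ is the same in $s$ and $s'$, and so is $T'_x$ by Lemma 1(c). Consequently, (2) holds in $s$ with $f(b)$ in place of $f(s_x)$. Taking the infimum over $b$, we get
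$$T'_z(s)\le T'_x(s)+w+f^w(s_x).$$
Together with (1), this is the constraint $ee'$.

($\Leftarrow$) Let $S$ be a viable dynamic strategy for $\mathcal N\setminus z$. Choose $K\ge1$ such that every non-loop arc leaving $z$ has weight at least $-K$. Keep all existing stamps, ignoring $s_z$. Let $S_z(s)$ be the least of the following:

- the *deadlines* $S_x(s)\oplus\big(w+f^w(s_x)\big)$, one for each non-loop arc $(x,f,w,g,z)$;
- the *default* $\big(K+\max_{y\ne z}T_y(s),\ 0\big)$.

The deadlines are well defined because $z$ is free.

Arcs entering $z$ are satisfied because $f^w\le f$. Consider an arc $e'$ leaving $z$. If $S_z(s)$ is the deadline of $e$, then $e'$ follows from $ee'$. If $S_z(s)$ is the default, then $e'$ follows from the choice of $K$. So the extended strategy is viable.

Adding $z$ can only decrease $D$, so it suffices to check the condition of Lemma 1(a) at $z$. Suppose that $S_z(s)<D(s,s')$. If $S_z(s)$ is the default, then all other stamps are below $D(s,s')$. They are unchanged in $s'$, and so is the default.

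Otherwise $S_z(s)$ is the deadline of an arc $(x,f,w,g,z)$. Then $S_x(s)<D(s,s')$, so $S_x(s')=S_x(s)$. Moreover,
$$S_x(s)\oplus\big(w+f^w(s_x)\big)<S_x(s)\oplus\delta_x(s_x,s'_x),$$
so $w+f^w(s_x)<\delta_x(s_x,s'_x)$. By Lemma 3(c), this deadline is no later in $s'$ than in $s$. In both cases $S_z(s')\le S_z(s)$. ∎

### 4.3 Proof of Theorem 2

Eliminate time-points from $\mathcal N$ in the order chosen by Algorithm 1. Weights add under composition. So, by induction, $w(x,y)$ is the least weight of an arc from $x$ to $y$ in the current network, and the chosen time-point is free. If the algorithm rejects, Lemmas 2 and 4 show that $\mathcal N$ is not controllable.

Assume that it does not reject. A network with one time-point is controllable exactly when its loops are valid. By Lemma 4, $\mathcal N$ is therefore controllable if and only if every loop ever created is valid. There may be exponentially many such loops, and we now show that the stated tests account for all of them.

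Call an arc *derived* if it belongs to $\mathcal N$ or to one of the successive networks. The derived arcs are generated from $A$ by composing an arc $x\to z$ with an arc $z\to y$, whenever $z\prec x$ and $z\prec y$. The final value $w(x,y)$ is the least weight of a derived arc from $x$ to $y$.

Unfold the first factor of a composition repeatedly. We find that the loops created at $x$ are exactly the left-to-right compositions along sequences
$$x\xrightarrow{e_0}y_0\xrightarrow{e_1}y_1\longrightarrow\cdots\longrightarrow y_{r-1}\xrightarrow{e_r}x,\qquad y_0\prec y_1\prec\dots\prec y_{r-1}\prec x,\tag{3}$$
where $r\ge1$, $e_0\in A$, and $e_1,\dots,e_r$ are derived.

Let $e_0$ leave the port $f$ and let $e_r$ enter the port $g$. Both ports belong to the original set $F_x$, because composition never modifies the port being entered. Let $c_i$ be the total weight of $e_0,\dots,e_i$. By Lemma 3(b), the resulting loop is $(x,f^d,c_r,g,x)$, with $d=\min_{i<r}c_i$. By Lemma 3(d), its validity is the test $(f,g,d,c_r)$.

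Induction along $\prec$, taken in reverse for $\mu$, gives the meaning of the three recurrences:

- $\lambda(f,z)$ is the least weight of an initial part of (3) from $f$ to $z$;
- $\kappa(z,g)$ is the least weight of a derived arc from $z$ into $g$;
- $\mu(z,g)$ is the least weight of a final part of (3) from $z$ into $g$.

An initial part composes to an arc that enters $z$ when $z$ is eliminated. Hence $\lambda(f,z)\ge0$.

Suppose that all the stated tests are passed. Given a sequence (3), choose $j<r$ with $c_j=d$, and put $z=y_j$. Then $d\ge\lambda(f,z)$ and $c_r\ge\lambda(f,z)+\mu(z,g)$. So its loop is valid.

Conversely, suppose that all created loops are valid. Concatenate optimal parts for $\lambda(f,z)$ and $\mu(z,g)$. This gives a sequence (3) with $d\le\lambda(f,z)$ and $c_r=\lambda(f,z)+\mu(z,g)$. The validity of its loop implies the stated test. ∎

Two general consequences follow.

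**Corollary 1.** *Fix the outcomes, ports and arcs of an LTN. The families $(\delta_x)_{x\in V}$ that make it controllable form a Cartesian product over $x\in V$.*

*Proof.* Algorithm 1 and the validity of loops do not depend on the functions $\delta_x$. Each test involves only one of them. ∎

**Corollary 2.** *Fix any class of sources with ports that includes the ordinary time-point. Checking loop-free LTNs with rational weights over this class is polynomial-time equivalent to evaluating a single test with $d\ge0$.*

*Proof.* Theorem 2 reduces controllability to at most $nq^2$ tests. Conversely, given $(f,g,d,w)$, add to $x$ an ordinary time-point $z$, with the arcs $(x,f,d,0,z)$ and $(z,0,w-d,g,x)$. By Lemmas 4 and 3(d), this LTN is controllable exactly when the test is passed. ∎

## 5. Algorithmic Consequences

### 5.1 Local CSTNs

**Theorem 3.** *For a local CSTN $\Gamma$, $\pi$-DC can be decided in $O(|V|^3+|A|)$ arithmetic operations. If $\Gamma$ is not $\pi$-DC, no vector of reaction-times is admissible. Otherwise, the following hold within the same bound.*

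*(a) One can compute $\hat\varepsilon_p\in\mathbf N\cup\{\infty\}$, for $p\in P$, such that $(\varepsilon_p)_p$ is admissible if and only if $\varepsilon_p\le\hat\varepsilon_p$ for every $p$. In particular, $\Gamma$ is DC if and only if it is $1$-DC.*

*(b) For any admissible vector, one can compute a viable dynamic strategy described by $O(|V|^2)$ numbers.*

*Proof.* A loop is valid exactly when its weight is nonnegative. Each time-point has at most three ports and two outcomes. So Algorithm 1 has the stated cost, and it yields $O(|V|^2)$ tests of constant size.

A pair $a=b$ for which the premise of a test holds violates that test, whatever the reaction-times. A pair $a\ne b$ at $\mathcal O_p$ for which the premise holds has $f(a)=0$. It therefore demands $\varepsilon_p\le\lambda(f,z)$, and this bound is a nonnegative integer. Let $\hat\varepsilon_p$ be the least such bound. Theorem 2, Proposition 1 and Theorem 1 now give the decision procedure and (a).

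For (b), take the strategy built by repeated use of Lemma 4. For $z\prec x$, let $H_{x,z}(a)$ be the minimum of $w+f^w(a)$ over the derived arcs $(x,f,w,g,z)$. The last time-point eliminated is executed at time $0$. Every other $z$ is executed at the first of the stamps $S_x\oplus H_{x,z}(s_x)$, for $x\succ z$, or at its default.

To compute $H_{x,z}$, proceed along $\prec$ and form
$$\alpha(a)=\min\Big\{\min_{(x,f,w,g,z)\in A}\big(w+f(a)\big),\ \min_{y\prec z}\big(H_{x,y}(a)+w(y,z)\big)\Big\}.$$
This is the minimum of $w+f(a)$ over the derived arcs from $x$ to $z$. Hence $H_{x,z}(a)=\inf\{\alpha(b)\mid\delta_x(a,b)>\alpha(b)\}$. The whole table costs $O(|V|^3+|A|)$ operations. ∎

**Example 1.** Consider the local constraints
$$(\mathcal O_q-\mathcal O_p\le3,\ p),\qquad(\mathcal O_p-\mathcal O_q\le-8,\ \neg p),\qquad(X-\mathcal O_p\le7,\ p),$$
$$(X-\mathcal O_q\le2,\ q),\qquad(\mathcal O_q-X\le-6,\ \neg q).$$
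Algorithm 1 removes $X$, lowers $w(\mathcal O_p,\mathcal O_q)$ to $1$, and removes $\mathcal O_q$. The binding tests are $([q],[\neg q],2,-4)$ and $([p],[\neg p],1,-7)$. Thus $\hat\varepsilon_p=1$ and $\hat\varepsilon_q=2$, and both limits can be used at once.

**Example 2.** Definition 6 also gives a meaning to individual reaction-times in non-local CSTNs. Consider
$$(\mathcal O_p-\mathcal O_q\le-2,\ \neg p),\qquad(\mathcal O_q-X\le-2,\ \neg q),\qquad(X-\mathcal O_p\le1,\ p\wedge q).$$
Only the last constraint is non-local. In the scenario $p\wedge q$, the planner must delay $\mathcal O_q$ by $\min(2,\varepsilon_p)$ after $\mathcal O_p$, since it cannot yet exclude $\neg p$. Likewise, it must delay $X$ by $\min(2,\varepsilon_q)$ after $\mathcal O_q$. These delays suffice, so the admissible vectors are those with $\varepsilon_p+\varepsilon_q\le1$. Both the box shape and the equivalence of DC with $1$-DC are lost.

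### 5.2 Partial Observability

**Definition 9 (Event Network).** An *event network* has $N$ events, partitioned into sets $E_x$. Each $E_x$ contains exactly one controllable time-point $x$. Nature chooses $\theta$ from a nonempty compact set $\Omega_x\subseteq[0,\infty)^{E_x}$ on which $\theta(x)=0$, and the event $u\in E_x$ occurs at time $T_x+\theta(u)$.

Each $c\in E_x\setminus\{x\}$ is reported to the planner $\varepsilon_c\in[0,\infty]$ time units after it occurs. It is *hidden* if $\varepsilon_c=\infty$. The requirements are constraints $v-u\le w$ between arbitrary events, at most one per ordered pair.

We say that the network is of *difference type* if each $\Omega_x$ is given as the solution set of an STN on $E_x$.

A POSTNU is the case in which these STNs are trees of contingent links and all $\varepsilon_c\in\{0,\infty\}$. An uncertain observation delay is modelled by a hidden event with a reported child.

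Two outcomes are distinguished by the first report on which they differ. Thus we set
$$\delta_x(\theta,\theta')=\min\big\{\min(\theta(c),\theta'(c))+\varepsilon_c\ \big|\ c\in E_x,\ \theta(c)\ne\theta'(c)\big\}.$$
This satisfies Definition 4. Indeed, if $\theta(c)<\theta''(c)$, then any $\theta'$ differs at $c$ from $\theta$ or from $\theta''$ in a pair whose smaller value is at most $\theta(c)$.

**Remark 2.** If all reports come strictly after their trigger, Definition 6 is the usual dynamic controllability with instantaneous reaction. Both notions say that, by the first time at which two executions differ in a controllable time-point, they also differ in the reports received.

Let $\underline u$ and $\overline u$ be the minimum and the maximum of $\theta(u)$. Introduce the ports $f_u(\theta)=\theta(u)-\underline u$ and $g_v(\theta)=\overline v-\theta(v)$. For $u\in E_x$ and $v\in E_y$, the requirement $v-u\le w$ is exactly the arc
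$$(x,\ f_u,\ w+\underline u-\overline v,\ g_v,\ y).$$
So an event network is an LTN with $q=2N$, and Algorithm 1 costs $O(N^3)$.

For $u,v\in E_x$ and $z\prec x$, write $\Lambda=\lambda(f_u,z)-\underline u$ and $M=\mu(z,g_v)+\overline v$. The tests of Theorem 2 correspond to the triples $(u,z,v)$ for which these numbers are finite. They read: for all $\theta,\theta'\in\Omega_x$,
$$\theta'(v)-\theta(u)>\Lambda+M\quad\Longrightarrow\quad\delta_x(\theta,\theta')\le\theta(u)+\Lambda.\tag{4}$$

In the difference-type case, let $d$ be the shortest-path distance in the STN defining $\Omega_x$. Thus $d(u,v)=\max_\theta\big(\theta(v)-\theta(u)\big)$. The next lemma shows that each test depends on a single well-chosen report.

**Lemma 5.** *In a network of difference type, let $R=\{x\}\cup\{c\in E_x\setminus\{x\}\mid d(u,c)+\varepsilon_c\le\Lambda\}$. Then (4) holds if and only if some $c\in R$ satisfies*
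$$d(u,c)+d(c,v)\le\Lambda+M.$$
*We call such a $c$ a* witness.

*Proof.* Put $m=\min_{c\in R}\big(d(u,c)+d(c,v)\big)$. We show that $m$ is the maximum of $\theta'(v)-\theta(u)$ over the pairs with $\delta_x(\theta,\theta')>\theta(u)+\Lambda$.

Take such a pair. For $c\in R\setminus\{x\}$ we have $\theta(c)+\varepsilon_c\le\theta(u)+\Lambda$. So $\theta'$ agrees with $\theta$ on $R$. For every $c\in R$ it follows that
$$\theta'(v)\le\theta(c)+d(c,v)\le\theta(u)+d(u,c)+d(c,v).$$

To attain $m$, define for $e\in E_x$
$$\theta(e)=d(u,e)-d(u,x),\qquad\theta'(e)=\min_{c\in R}\big(\theta(c)+d(c,e)\big).$$
By the triangle inequality, both functions satisfy the STN, and $\theta'\ge\theta$ with equality on $R$. In particular both vanish at $x$, so they belong to $\Omega_x$. For $c\notin R$,
$$\theta'(c)+\varepsilon_c\ge\theta(c)+\varepsilon_c=\theta(u)+d(u,c)+\varepsilon_c>\theta(u)+\Lambda.$$
Hence $\delta_x(\theta,\theta')>\theta(u)+\Lambda$. Finally, $\theta'(v)-\theta(u)=m$. ∎

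**Theorem 4.** *Controllability of event networks of difference type, and in particular of POSTNUs with instantaneous reaction, can be decided in $O(N^3)$ arithmetic operations.*

*Proof.* Compute all distances $d$ by the Floyd–Warshall algorithm. A requirement $v-u\le w$ inside one $E_x$ is a loop, and it is valid exactly when $d(u,v)\le w$. Then run Algorithm 1.

For each $u\in E_x$, list $x$ first and then the other events $c\in E_x$ by increasing $d(u,c)+\varepsilon_c$. Every set $R$ is a prefix of this list. Tabulate the prefix minima of $d(u,c)+d(c,v)$ for all $v\in E_x$, and locate the prefix belonging to each $z$. This costs $O(N^2)$ per event $u$. By Lemma 5, each of the at most $N^3$ tests then takes constant time. ∎

### 5.3 What to Observe, and When

Since $\Lambda$ and $M$ do not depend on the reaction-times, Lemma 5 describes all controllable choices of reaction-times at once.

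**Theorem 5.**

*(a) Suppose that every $\Omega_x$ is a product of intervals, as in an STNU whose contingent links all start at controllable time-points. Then the vectors $(\varepsilon_c)_c$ that make the network controllable form either the empty set or a box $\prod_c[0,\hat\varepsilon_c]$. This set can be computed in $O(N^3)$ operations.*

*(b) In a network of difference type, suppose that some events can be made visible, each with a given reaction-time and a given nonnegative cost. A cheapest set of observations that makes the network controllable, if one exists, can be approximated within $1+3\ln N$ in polynomial time. For some constant $\gamma>0$, approximating it within $\gamma\ln N$ is NP-hard.*

*Proof.* (a) For $c\ne u$ we have $d(u,c)=d(u,x)+d(x,c)$. Therefore
$$d(u,c)+d(c,v)\ge d(u,x)+d(x,v).$$
So if $x$ is not a witness for a test, the only possible witness is $u$. Each test thus holds always, or holds never, or is equivalent to the bound $\varepsilon_u\le\Lambda$.

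(b) First check the loops and run Algorithm 1. Discard the tests that have $x$ as a witness. Each remaining test asks that at least one event be observed from an explicit set, namely the events that would be witnesses if observed. This is a weighted covering problem with at most $N^3$ requirements. The greedy algorithm has ratio at most $1+\ln N^3$ (Chvátal, 1979).

For hardness, take a Set Cover instance with elements $i$ and sets $B_j$. Create one source $x$, with a hidden event $h_i$ for each element and an observable event $c_j$ for each set. Each $c_j$ has cost $1$ and reaction-time $0$. All these events have offsets in $[0,3]$, and $|\theta(h_i)-\theta(c_j)|\le1$ whenever $i\in B_j$. For each $i$, add an ordinary time-point $z_i$ with $3\le z_i-h_i\le5$.

Eliminate the $z_i$ first. The only tests are the triples $(h_i,z_i,h_i)$, with $\Lambda=5$ and $M=-3$. The distance between $h_i$ and $c_j$, in either direction, is $1$ if $i\in B_j$ and $3$ otherwise. Also, $d(h_i,x)+d(x,h_i)=3$. By Lemma 5, the sufficient observation sets are exactly the covers. The claim follows because Set Cover is NP-hard to approximate within some constant times the logarithm of the instance size (Raz and Safra, 1997). ∎

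In case (a), the corner $(\hat\varepsilon_c)_c$ simultaneously minimizes every communication cost that is nonincreasing in the delays.

### 5.4 Polyhedral Sources

General linear constraints can express further correlations, such as a bound on the total overrun along a chain of activities.

**Theorem 6.** *Consider event networks with rational data in which each $\Omega_x$ is a polytope given by linear inequalities.*

*(a) Controllability is coNP-complete. Hardness holds with two controllable time-points.*

*(b) Controllability can be decided in polynomial time if the non-hidden events of each source are given in an order along which $\theta(c)+\varepsilon_c$ is nondecreasing, for every $\theta\in\Omega_x$.*

*Proof.* Linear programming computes the numbers $\underline u,\overline v$ and checks the loops. So the tests (4) can be listed in polynomial time. Such a test fails if and only if, for some set $Q$ of non-hidden events of $E_x\setminus\{x\}$, the following system has a solution:

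- $\theta,\theta'\in\Omega_x$ and $\theta'(v)-\theta(u)>\Lambda+M$;
- $\theta(c)=\theta'(c)$ for $c\in Q$;
- $\theta(c)+\varepsilon_c>\theta(u)+\Lambda$ and $\theta'(c)+\varepsilon_c>\theta(u)+\Lambda$ for the remaining non-hidden events $c\neq x$.

For a fixed $Q$, this system of strict and weak linear inequalities is decidable in polynomial time. Guessing the test and $Q$ proves membership in coNP.

Given a failing pair, we may take
$$Q=\{c\neq x\mid\min(\theta(c),\theta'(c))+\varepsilon_c\le\theta(u)+\Lambda\}.$$
Under the hypothesis of (b), this set is a prefix of the given order. Trying all prefixes proves (b).

For hardness, let $\varphi$ be a CNF formula with three literals per clause. Create one source $x$, with a hidden event $h$ and an event $c_l$ of reaction-time $0$ for each literal $l$. Define $\Omega_x$ by $\theta(x)=0$, $\theta\ge0$, $\theta(h)\le1$ and
$$\theta(c_p)+\theta(c_{\neg p})=6+\theta(h)\quad\text{for each variable }p,\qquad\sum_{l\in C}\theta(c_l)\ge6\quad\text{for each clause }C.$$
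This polytope contains the point with $\theta(h)=0$ and all $\theta(c_l)=3$. Add an ordinary time-point $z$ with the requirement $z-h=5$.

Suppose that $\varphi$ has a satisfying assignment. For $\theta(h)\in\{0,1\}$, place its false literals at offset $0$ and its true literals at offset $6+\theta(h)$. These two outcomes cannot be distinguished before elapsed time $6$. One requires $z$ at elapsed time $5$ and the other at elapsed time $6$. So the network is not controllable.

Suppose that $\varphi$ is unsatisfiable. We claim that in every outcome some variable has both of its events at offset at most $5$. Otherwise, for each variable, make true the literal whose offset exceeds $5$. Every false literal then has offset below $2$, so the clause inequalities show that $\varphi$ is satisfied, a contradiction. By the claim, the planner knows $\theta(h)$ by elapsed time $5$, and it can execute $z$ at elapsed time $5+\theta(h)$. So the network is controllable. ∎

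## 6. Conclusion

When each constraint depends only on the sources triggered at its endpoints, the sources interact through worst-case weights alone. What remains of dynamic controllability is whether each source reveals certain pairs of its outcomes in time. This gives cubic algorithms for local CSTNs and for partially observable networks of difference type, an explicit description of their admissible reaction-times, and the exact complexity of polyhedral sources.

The results require independent sources, each with a single controllable trigger. They do not improve the bounds for unrestricted CSTNs, and they do not cover branches that contain labelled controllable time-points. It would be interesting to know which branching structures of this kind still admit an elimination lemma.
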